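\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\makeatletter
\let\proof\relax
\let\endproof\relax
\makeatother

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ya}{y_{\mathrm{avg}}}

\title{\LARGE \bf
A Short Proof of Consensus or Containment in an Opinion--Action Coevolution Model with Bounded Confidence
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives an elementary proof of the convergence theorem of Song et al.\ for a bounded-confidence model of opinions and actions. The theorem assumes that the decision weight lies strictly between zero and one and that the strongly connected components of the interaction digraph eventually stop changing. It concludes that the states reach consensus or approach the convex hull of stationary leaders. The original proof treats the two cases with two general theorems on switching networks. We treat both with one estimate on the average action, using only the convergence of bounded monotone sequences. For the same decision weights, and without the stabilization assumption, the estimate shows that either consensus is reached or the largest and smallest states are eventually held by permanently isolated agents. An example with fifteen agents shows that the stabilization assumption can fail.
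\end{abstract}

\section{Introduction} \label{sec1}

Bounded-confidence models describe groups whose members listen only to views close to their own. The best known is the Hegselmann--Krause (HK) model \cite{HK}, and its many variants are surveyed in \cite{survey}. Other models include a pressure to conform to the group, acting either on the opinions themselves \cite{CY} or on their public expression \cite{Ye}. In the opinion--action coevolution model of Song, Cvetkovic, and Su \cite{model}, an agent averages its private opinion with the nearby actions of others. It then acts on a compromise between that opinion and the average action.

Song, Fontan, Su, Hendrickx, Cvetkovic, and Johansson \cite[Theorem~3]{source} analyzed this model for decision weights $\phi\in(0,1)$, assuming that the structure of an associated digraph stabilizes. They proved that the states either reach consensus or approach the convex hull of some stationary opinions. Their proof bounds the entries of the state matrix and classifies its possible digraphs. It then invokes a convergence theorem for cut-balanced systems in one case and a containment theorem for switching networks in the other; see \cite{HT} and \cite{CRE} for these two theories. We know of no other proof.

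In this work, we prove the same theorem directly from the updating rules. The idea is that, in the absence of consensus, the average action stays a fixed distance below the largest state. Every state gives weight to this average, except the opinion of an agent without neighbors. The largest state must therefore end up with such an agent, and so must the smallest. Both cases of the theorem follow at once. This argument does not use stabilization, whose proof was left open in \cite[Remark~4]{source}, and we show by example that stabilization does not always occur.

The ingredients have precedents. Following the monotone maximum and minimum of an averaging process, and exploiting a weight shared by many rows, is a classical technique for Markov chains and consensus \cite{Seneta,BHOT}. The closest analogue of our alternative is the result of Su, Gu, Wang, and Yu \cite{Su}, as described in \cite{HOW}, that the extreme opinions of the heterogeneous HK model freeze in finite time. Our example has the same design as the one given for that model by Hegarty, Ognissanti, and Wedin \cite{HOW}.

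Section~\ref{sec2} fixes terminology and Section~\ref{sec3} recalls the model. Section~\ref{sec4} contains the entire proof. Section~\ref{sec5} gives the example, on which the proof does not depend, and Section~\ref{sec6} concludes.

\section{Preliminaries} \label{sec2}

\textit{Notations:} We write $|S|$ for the number of elements of a finite set $S$. For $S\subseteq\mathbb{R}$, we write $\operatorname{conv}S$ for its convex hull and $\operatorname{dist}(x,S)=\inf_{s\in S}|x-s|$.

\textit{Graphs:} The digraph $\G(A)$ of a nonnegative square matrix $A$ has an edge $j\to i$ exactly when $a_{ij}>0$. Its strongly connected components (SCCs) are the classes of mutually reachable nodes, and it is strongly connected if there is only one class. Contracting each SCC to a point and deleting loops gives the condensation digraph. An SCC is a source if no edge enters it from outside, and a sink if no edge leaves it. Thus a node forms a \emph{singleton source} exactly when it receives no edge from another node.

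\section{Problem Statement} \label{sec3}

\subsection{Model Description}

Agent $i\in\V=\{1,\dots,n\}$ has an opinion $x_i(t)$ and an action $y_i(t)$, with arbitrary initial values in $[0,1]$. Fix a confidence threshold $\epsilon\in[0,1]$ and a decision weight $\phi\in(0,1)$. For $t=0,1,\dots$, the model of \cite{model,source} is
\begin{align}
\N_i(t)&=\{j\in\V\setminus\{i\} : |x_i(t)-y_j(t)|\le\epsilon\}, \label{eN}\\
x_i(t+1)&=\frac{x_i(t)+\sum_{j\in\N_i(t)}y_j(t)}{d_i(t)+1}, \label{ex}\\
y_i(t+1)&=\phi\,x_i(t+1)+(1-\phi)\,\ya(t), \label{ey}
\end{align}
where $d_i(t)=|\N_i(t)|$ and $\ya(t)=\frac1n\sum_{j}y_j(t)$. We call the agents in
\[
\Theta(t)=\{i\in\V : \N_i(t)=\emptyset\}
\]
\emph{isolated} at time $t$. They satisfy $x_i(t+1)=x_i(t)$.

\subsection{Augmented State-Space Representation}

As in \cite{source}, for $t\ge1$ let
\[
\mathbf z(t)=[x_1(t),\dots,x_n(t),y_1(t-1),\dots,y_n(t-1)]^\top .
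\]
The indices $1,\dots,n$ are the opinion nodes, and $n+1,\dots,2n$ are the action nodes. \emph{Consensus} means that all entries of $\mathbf z(t)$ converge to a common limit. By \eqref{ex} and \eqref{ey},
\begin{align}
z_i(t+1)&=\frac{x_i(t)+\phi\sum_{j\in\N_i(t)}x_j(t)}{d_i(t)+1}\notag\\
&\quad+\frac{(1-\phi)\,d_i(t)}{d_i(t)+1}\,\ya(t-1), \label{ez1}\\
z_{n+i}(t+1)&=\phi\,x_i(t)+(1-\phi)\,\ya(t-1). \label{ez2}
\end{align}
Since $\ya(t-1)=\frac1n\sum_j z_{n+j}(t)$, these equations have the form $\mathbf z(t+1)=P(t)\mathbf z(t)$. Their coefficients define the state matrix $P(t)$ of \cite{source}.

\section{Convergence Analysis} \label{sec4}

We first express the graph hypotheses in terms of isolated agents (Lemma~\ref{lem1}). We then prove an alternative for all trajectories (Proposition~\ref{prop1}) and deduce the theorem from it.

\subsection{Properties of the Interaction Digraph}

\begin{lem} \label{lem1}
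Let $\phi\in(0,1)$ and $t\ge1$. In $\G(P(t))$, the nodes that form singleton sources are exactly those in $\Theta(t)$. These are also exactly the opinion nodes that form singleton SCCs.
\end{lem}

\begin{proof}
By \eqref{ez2}, the edge $i\to n+i$ is always present, so no action node is a singleton source. If $i\in\V\setminus\Theta(t)$, then \eqref{ez1} gives the reverse edge, so $i$ and $n+i$ share an SCC. If $i\in\Theta(t)$, then by \eqref{ez1} node $i$ receives no edge from another node.
\end{proof}

\subsection{Main Convergence Results}

\begin{prop} \label{prop1}
Let $\phi\in(0,1)$. For every trajectory of \eqref{eN}--\eqref{ey}, at least one of the following holds:
\begin{enumerate}
\item[(a)] the trajectory converges to consensus;
\item[(b)] there are agents $p,q$ such that, for all large $t$, both are isolated and $x_p(t)\le z_k(t)\le x_q(t)$ for $k=1,\dots,2n$.
\end{enumerate}
\end{prop}

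\begin{proof}
Let $m(t)$ and $M(t)$ be the smallest and largest entries of $\mathbf z(t)$. The updates \eqref{ez1} and \eqref{ez2} are convex combinations, so $m(t)$ is nondecreasing and $M(t)$ is nonincreasing. Call their limits $m\le M$. If $m=M$, then (a) holds. Assume $m<M$.

Averaging \eqref{ez2} over $i$ gives
\[
\ya(t)=\frac{\phi}{n}\sum_{i=1}^n z_i(t)+\frac{1-\phi}{n}\sum_{i=1}^n z_{n+i}(t).
\]
In this convex combination, the smallest entry has weight at least $\phi(1-\phi)/n$ and lies at least $M-m$ below $M(t)$. Hence
\[
\ya(t)\le M(t)-\delta,\qquad \delta:=\frac{\phi(1-\phi)(M-m)}{n}>0 .
\]
Now take any node $k\in\{1,\dots,2n\}\setminus\Theta(t)$, with $t\ge2$. By \eqref{ez1} and \eqref{ez2}, $z_k(t+1)$ puts weight at least $(1-\phi)/2$ on $\ya(t-1)$, and the remaining weight on opinions $x_j(t)\le M(t-1)$. Since $M(t-1)\to M$, for all large $t$ and all $k\notin\Theta(t)$ we obtain
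\begin{equation} \label{ekey}
z_k(t+1)\le M(t-1)-\tfrac12(1-\phi)\,\delta<M .
\end{equation}

The set $S(t)=\{k : z_k(t)\ge M\}$ is nonempty because $M(t)\ge M$. For large $t$, \eqref{ekey} shows that any $k\in S(t+1)$ lies in $\Theta(t)$, and so $z_k(t)=z_k(t+1)\ge M$. That is,
\[
S(t+1)\subseteq S(t)\cap\Theta(t).
\]
The finite sets $S(t)$ therefore eventually equal a fixed nonempty set $S$, whose members remain isolated. From then on, their opinions are constant and exceed all other entries of $\mathbf z(t)$. Take $q\in S$ with the largest opinion. The same argument for the trajectory $(1-x_i,1-y_i)$, which has the same neighbor sets, gives $p$.
\end{proof}

The following is Theorem~3 of \cite{source}, with its clustering conclusion written out as in Proposition~3 there.

\begin{thm} \label{thm1}
Let $\phi\in(0,1)$, and assume that the partition of $\G(P(t))$ into SCCs is the same for all $t\ge T$, where $T\ge1$.
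\begin{enumerate}
\item[(i)] If these digraphs are strongly connected, the trajectory converges to consensus.
\item[(ii)] If their condensations consist of one sink and a nonempty set $\Theta$ of singleton sources, then $z_i(t)=z_i(T)$ for all $i\in\Theta$ and $t\ge T$, and every node $k$ satisfies
\[
\lim_{t\to\infty}\operatorname{dist}\big(z_k(t),H\big)=0,
\]
where $H=\operatorname{conv}\{z_i(T) : i\in\Theta\}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem1}, the set $\Theta(t)$ is constant for $t\ge T$ and is the set of singleton sources. In case~(i) it is empty, which rules out alternative~(b) of Proposition~\ref{prop1}.

In case~(ii), the agents of $\Theta$ are isolated from time $T$ on, so their opinions are constant. Under (a), the common limit equals these constants and thus lies in $H$. Under (b), we have $p,q\in\Theta$, so $z_k(t)\in H$ for all $k$ and all large $t$.
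\end{proof}

\begin{rem}
\upshape If $\epsilon>0$ and $n\ge2$, consensus eventually makes any two agents neighbors. Alternative~(a) is then impossible in case~(ii), so all states enter $H$ in finite time and stay there. This can fail for $\epsilon=0$: if $x_i(0)=0$ and $y_i(0)=1$ for all $i$, then $H=\{0\}$ and $y_i(t)=(1-\phi)^t$.
\end{rem}

\begin{rem}
\upshape The proofs apply to arbitrary sets $\N_i(t)\subseteq\V\setminus\{i\}$ in place of \eqref{eN}. In particular, they cover agent-dependent thresholds and interaction restricted to a social network.
\end{rem}

\section{Numerical Example} \label{sec5}

We now construct a trajectory that is covered by Proposition~\ref{prop1} but violates the assumption of Theorem~\ref{thm1}. As in \cite[Section~2]{HOW}, a negative eigenvalue makes two mirror-image groups move in and out of the range of a central agent.

Let $n=15$, $\phi=24/25$, and $\epsilon=1/10$. Measure opinions and actions from $1/2$ in units of $\epsilon$. The rules \eqref{ex} and \eqref{ey} keep their form, the threshold becomes $1$, and the admissible range becomes $[-5,5]$. Place one agent at $0$, seven agents in four groups on the positive side, and seven at their mirror images. Set $y_i(0)=\phi x_i(0)$. By symmetry, for all $t$ the central agent stays at $0$, $\ya(t)=0$, and $y_i(t)=\phi x_i(t)$.

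Define reference actions and opinions for the positive groups by
\[
\mathbf w=\Big[1,\ \frac76,\ \frac{299}{144},\ \frac{5459}{1728}\Big]^\top,\qquad \mathbf u=\mathbf w/\phi .
\]
The group sizes, rounded values, and resulting neighbors are as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
Group $g$ & Size & $u_g$ & $w_g$ & Neighbors\\
\hline
1 & 4 & 1.0417 & 1.0000 & rest of 1, and 2\\
2 & 1 & 1.2153 & 1.1667 & 1 and 3\\
3 & 1 & 2.1629 & 2.0764 & 2 and 4\\
4 & 1 & 3.2908 & 3.1591 & none\\
\hline
\end{tabular}
\end{center}
Every distance from an opinion $u_g$ to an action $0$ or $\pm w_h$ differs from $1$ by more than $0.003$. These neighbor sets therefore persist while all opinions are within $0.001$ of their reference values. The reference configuration is an equilibrium, because
\[
u_1=\frac{3w_1+w_2}{4},\quad u_2=\frac{4w_1+w_3}{5},\quad u_3=\frac{w_2+w_4}{2}.
\]

Keep group~4 at $u_4$. Within the above tolerance, the opinion deviations $\mathbf e(t)\in\mathbb{R}^3$ of the first three groups obey $\mathbf e(t+1)=A\mathbf e(t)$, where
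\[
A=\begin{bmatrix}
(1+3\phi)/5 & \phi/5 & 0\\
4\phi/6 & 1/6 & \phi/6\\
0 & \phi/3 & 1/3
\end{bmatrix}.
\]
This matrix is nonnegative, its row sums are less than $1$, and
\[
90\det A=(1+3\phi)(1-\phi^2)-4\phi^2<0 .
\]
It thus has an eigenvalue $\lambda\in(-1,0)$. A corresponding real eigenvector $\mathbf v$ has $v_1\ne0$, since otherwise the first two rows would give $v_2=v_3=0$. Scale $\mathbf v$ so that $v_1>0$ and $\max_g|v_g|\le0.001$, and take $\mathbf e(0)=\mathbf v$. By induction, $\mathbf e(t)=\lambda^t\mathbf v$ for all $t$.

The actions of group~1 and its mirror image are then $\pm(1+\phi\lambda^tv_1)$. The central agent is isolated at even times and has eight neighbors at odd times. By Lemma~\ref{lem1}, the partition into SCCs changes at every step. Alternative~(b) of Proposition~\ref{prop1} holds, with $p$ and $q$ the two outermost agents.

\section{Conclusions and Future Work} \label{sec6}

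For $\phi\in(0,1)$, both cases of the theorem of \cite{source} follow from inequality \eqref{ekey}, which requires no stabilization of the digraph. Two questions remain. First, containment, here as in \cite{source}, concerns the distance to the convex hull and does not say whether each state inside it has a limit. Second, our example uses specially chosen initial values, so stabilization may still hold for almost all of them.

\end{document}
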